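# EXACT SPLIT STEPS FOR BREGMAN PROJECTIONS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a Legendre function on a reflexive Banach space, and let $L$ be a bounded linear operator onto a space of dimension at least two. We determine when the Bregman projection onto $L^{-1}Q$ can be obtained, for every closed convex target $Q$, from one Bregman projection onto $Q$ and one explicit step. If $f$ is finite and super coercive, this happens exactly when $f$ splits as a direct sum along $\ker L$. If the domain has dimension at least three, it happens for every $L$ exactly when the space is isomorphic to a Hilbert space and $f$ is, up to affine changes, one of six explicit functions. We also find all such operators for $C^2$ functions $\sum_i\phi(x_i)$ with $\phi''>0$, for $-\log\det$, and for the von Neumann entropy.

**Keywords.** Split feasibility problem; Bregman projection; Legendre function; Bregman quasi-nonexpansive mapping; Convex quadric.

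## 1. Introduction

Let $E_1$ and $E_2$ be real reflexive Banach spaces and let $L:E_1\to E_2$ be a bounded linear operator. Given closed convex sets $C\subset E_1$ and $Q\subset E_2$, the Split Feasibility Problem of Censor and Elfving [1] asks for
$$x\in C\quad\text{with}\quad Lx\in Q. \tag{1.1}$$
Most methods for (1.1) avoid the projection onto $L^{-1}Q$. They compute a residual in $E_2$ and carry it back by $L^*$; see [2, 3, 4].

Oyewole and Mewomo [5] place one function $f_1$ on $E_1$ and another function $f_2$ on $E_2$. They treat the constraint in $E_2$ through a Bregman quasi-nonexpansive mapping $S$, composed in their case with a resolvent. Apart from a damping factor, which we leave out, their split step has the form
$$x^+=\nabla f_1^*\big(\nabla f_1(x)+\gamma L^*d(Lx,SLx)\big), \tag{1.2}$$
with $d(y,z)=\nabla f_2(z-y)$. No relation between $f_1$, $f_2$ and $L$ is imposed. This suggests the following question.

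*For which $f_1$ and $L$ can the geometry of $E_2$ and the step size be chosen so that the step is exact, that is, $Lx^+=SLx$ for every $S$?*

When $S$ is the Bregman projection onto $Q$, an exact step produces the Bregman projection onto $L^{-1}Q$.

Some exact steps are classical. In Hilbert spaces with $LL^*=I$ one has the tight frame formula [6]
$$P_{L^{-1}Q}=I+L^*(P_Q-I)L. \tag{1.3}$$
Marginals are fitted in one step for the Boltzmann–Shannon entropy [7], and principal submatrices for $-\log\det$ [8]. The closest general theory is statistical. For cumulant functions, condition (d) of Theorem 3.1 with $c\equiv1$ is the decomposition associated with a cut of an exponential family [9], and related decompositions occur in [10]. To our knowledge, the question above has not been studied for general Legendre functions.

In this paper, we answer it for surjective $L$ with $\dim E_2\ge2$. Theorem 3.1 gives a criterion for every Legendre function and every residual $d$. Theorem 3.4 shows that, for finite super coercive functions such as the function $f_1$ of [5], only direct sums admit an exact step. Our principal result, Theorem 3.7, lists the functions that admit an exact step for every $L$ when $\dim E_1\ge3$. Besides the quadratic function behind (1.3), there are exactly five others. Section 4 proves converses to the classical entropy and log-determinant formulas and shows that they have no analogue for the von Neumann entropy.

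Theorem 3.7 is related to the characterizations of quadrics by homothetic sections or plane shadow boundaries, surveyed in [11]. For smooth functions in finite dimensions it is also related to the Maschke–Pick–Berwald theorem [12]. Our proof does not use these results and assumes no second derivatives.

## 2. Preliminaries

A proper lower semicontinuous convex function $f$ on $E_1$ is *Legendre* if $\operatorname{dom}f$ and $\operatorname{dom}f^*$ have interior points and both $\partial f$ and $\partial f^*$ are at most single valued. We write
$$g=f^*,\qquad U=\operatorname{int}\operatorname{dom}f,\qquad U^*=\operatorname{int}\operatorname{dom}g,$$
and $D_f(p,x)=f(p)-f(x)-\langle\nabla f(x),p-x\rangle$. We use the following facts from [13].

- $\operatorname{dom}\partial f=U$, the function $f$ is strictly convex on $U$, and $\nabla f:U\to U^*$ is a bijection with inverse $\nabla g$.
- For $\xi\in U^*$, the sublevel sets of $f-\xi$ are bounded.
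- If a closed convex set $C$ meets $U$ and $x\in U$, then $D_f(\cdot,x)$ has a unique minimizer $P_C^fx$ on $C$. It is the point $z\in C\cap U$ satisfying
$$\langle\nabla f(x)-\nabla f(z),w-z\rangle\le0,\quad\forall w\in C. \tag{2.1}$$

The function $f$ is *super coercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. In that case $U^*=E_1^*$.

Two functions are *equivalent* if one is obtained from the other by a bicontinuous affine change of variable, a positive factor and the addition of a continuous affine function. Equivalent functions have equivalent conjugates.

From now on $f$ is Legendre and $L$ is surjective. Put $W=LU$, which is open and convex, and $V=L^*E_2^*=(\ker L)^\perp$. For $\xi\in U^*$ define
$$h_\xi(y)=\inf\{f(x)-\langle\xi,x\rangle:Lx=y\},\qquad M_\xi=\{x\in U:\nabla f(x)\in\xi+V\}.$$

**Lemma 2.1.** *Let $\xi\in U^*$.*

(i) *$h_\xi$ is Legendre, $\operatorname{int}\operatorname{dom}h_\xi=W$, and $h_\xi^*(\eta)=g(\xi+L^*\eta)$. The interior of $\operatorname{dom}h_\xi^*$ is $\{\eta:\xi+L^*\eta\in U^*\}$.*

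(ii) *$L$ maps $M_\xi$ bijectively onto $W$, and $\nabla f(x)=\xi+L^*\nabla h_\xi(Lx)$ for $x\in M_\xi$.*

(iii) *If $x\in M_\xi$ and the closed convex set $Q$ meets $W$, then $P^f_{L^{-1}Q}x$ is the point of $M_\xi$ lying over $P_Q^{h_\xi}Lx$.*

*Proof.* The sublevel sets of $f-\xi$ are weakly compact. Hence the infimum is attained when finite, and $h_\xi$ is proper, convex and lower semicontinuous. The formula for $h_\xi^*$ follows from the definition. By the Fenchel equality,
$$\eta\in\partial h_\xi(y)\iff\text{there is }x\in U\text{ with }Lx=y\text{ and }\nabla f(x)=\xi+L^*\eta. \tag{2.2}$$
Thus $\operatorname{dom}\partial h_\xi\subset W\subset\operatorname{int}\operatorname{dom}h_\xi\subset\operatorname{dom}\partial h_\xi$. Also, $\partial h_\xi^*$ is single valued on the open set stated in (i) and empty elsewhere.

If $x,x'\in M_\xi$ and $Lx=Lx'$, then $\langle\nabla f(x)-\nabla f(x'),x-x'\rangle=0$, so $x=x'$. Since $L^*$ is injective, $\partial h_\xi$ is single valued on $W$. This proves (i) and (ii).

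For (iii), let $z\in M_\xi$ lie over $P_Q^{h_\xi}Lx$. For $w\in L^{-1}Q$,
$$\langle\nabla f(x)-\nabla f(z),w-z\rangle=\langle\nabla h_\xi(Lx)-\nabla h_\xi(Lz),Lw-Lz\rangle\le0,$$
and (2.1) applies. □

By (i), the restriction of $g$ to a finite-dimensional affine subspace meeting $U^*$ is Legendre. In particular:

(B) *On a line meeting $U^*$, the slope of $g$ is unbounded near each finite endpoint of the intersection with $U^*$.*

**Lemma 2.2.** *Let $\dim E_2\ge2$, and let $h,k$ be Legendre functions whose domains have interior $W$. Suppose that $\nabla k(y)-\nabla k(z)$ is a multiple of $\nabla h(y)-\nabla h(z)$ for all $y,z\in W$. Then $k$ is the sum of a positive multiple of $h$ and a continuous affine function.*

*Proof.* On the open set $\nabla h(W)$, the map $T=\nabla k\circ\nabla h^*$ satisfies $T\eta-T\eta'=c(\eta,\eta')(\eta-\eta')$. Adding these identities around a nondegenerate triangle shows that its three ratios coincide. Any two pairs of distinct points are linked by such triangles, so $c$ is constant. It is positive by strict monotonicity. Hence $k-ch$ is affine on $W$. Values on the boundary of $W$ are radial limits, so the identity holds everywhere. □

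Finally, for $x\in U$ and $v\in E_1^*$, put
$$\delta_x(v)=g(\nabla f(x)+v)-g(\nabla f(x))-\langle v,x\rangle.$$
For $v\ne0$, the quotient $\delta_x(tv)/t$ is strictly increasing in $t>0$ as long as $\nabla f(x)+tv\in U^*$.

## 3. Main Results

In Theorem 3.1, $h$ denotes a Legendre function on $E_2$ with $\operatorname{int}\operatorname{dom}h=W$, and $Q$ ranges over closed convex sets meeting $W$.

**Theorem 3.1.** *Let $L$ be surjective and $\dim E_2\ge2$. The following are equivalent.*

(a) *For every half-space $Q$, the point $LP^f_{L^{-1}Q}x$ depends on $x\in U$ only through $Lx$.*

(b) *There is $h$ such that $LP^f_{L^{-1}Q}=P^h_QL$ on $U$ for every $Q$.*

(c) *There is a map $d:W\times W\to E_2^*$ such that, for all $x\in U$ and $z\in W$, some $\gamma\in\mathbb R$ satisfies $\nabla f(x)+\gamma L^*d(Lx,z)\in U^*$ and $L\nabla g(\nabla f(x)+\gamma L^*d(Lx,z))=z$.*

(d) *There is $h$ such that, for every $\xi\in U^*$,*
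$$h_\xi=c(\xi)h+\langle\tau(\xi),\cdot\rangle+b(\xi) \tag{3.1}$$
*with $c(\xi)>0$, $\tau(\xi)\in E_2^*$ and $b(\xi)\in\mathbb R$.*

(e) *Whenever $x,x'\in U$ and $Lx=Lx'$, there is $c>0$ such that*
$$\delta_{x'}(cv)=c\,\delta_x(v),\quad\forall v\in V. \tag{3.2}$$

*In this case, with $h$ as in (d) and $\gamma(x)=c(\nabla f(x))$,*
$$P^f_{L^{-1}Q}x=\nabla f^*\Big(\nabla f(x)+\gamma(x)L^*\big(\nabla h(P_Q^hLx)-\nabla h(Lx)\big)\Big). \tag{3.3}$$

*Proof.* Assume (d). The functions $h_\xi$ and $h$ have the same Bregman projections, so Lemma 2.1 gives (b) and (3.3). It also gives (c), with $d(y,z)=\nabla h(z)-\nabla h(y)$ and $\gamma=\gamma(x)$. Clearly (b) implies (a).

To derive (d) from (a) or (c), fix $\xi,\xi'\in U^*$ and distinct $y,z\in W$. By Lemma 2.2, it suffices to show that
$$\nabla h_\xi(y)-\nabla h_\xi(z)\quad\text{and}\quad\nabla h_{\xi'}(y)-\nabla h_{\xi'}(z)$$
are parallel; we may then take $h=h_{\xi_0}$ for any $\xi_0$. Under (c), apply the hypothesis to the points of $M_\xi$ and $M_{\xi'}$ over $y$. Lemma 2.1(ii) shows that both vectors are nonzero multiples of $d(y,z)$. Under (a), let
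$$Q=\{w:\langle\nabla h_\xi(y)-\nabla h_\xi(z),w-z\rangle\le0\}.$$
Then $P_Q^{h_\xi}y=z$. By (a) and Lemma 2.1(iii), also $P_Q^{h_{\xi'}}y=z$. Hence both vectors are normal to $Q$.

It remains to compare (d) and (e). If $x\in M_\xi$ and $y=Lx$, Lemma 2.1 shows that $\eta\mapsto\delta_x(L^*\eta)$ is the conjugate of $w\mapsto D_{h_\xi}(y+w,y)$. For $x'\in M_{\xi'}$ over $y$, identity (3.2) is therefore equivalent to
$$D_{h_{\xi'}}(\cdot,y)=c\,D_{h_\xi}(\cdot,y).$$
Every $M_\xi$ has a point over $y$, so (d) and (e) are equivalent. The constant in (3.2) is $c(\xi')/c(\xi)$. □

**Definition 3.2.** A surjective operator $L$ with $\dim E_2\ge2$ is *exact for $f$* if it satisfies the conditions of Theorem 3.1.

**Remark 3.3.** By (e), exactness depends only on $\ker L$. By (a), it is preserved under equivalence of functions, with $\ker L$ transformed accordingly. Bijective operators are always exact. If $\dim E_2=1$, then (a) holds for every $f$, which is why this case is excluded.

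We first treat the class of functions used in [5].

**Theorem 3.4.** *Let $f$ be super coercive, let $L$ be surjective, and let $\dim E_2\ge2$.*

(i) *If $L$ is exact and $W$ is unbounded, then $c(\xi)$ in (3.1) is constant.*

(ii) *If $f$ is finite on $E_1$, then $L$ is exact if and only if $\ker L$ has a closed complement $F$ such that*
$$f(u+k)=f(u)+f(k)-f(0),\quad\forall u\in F,\ k\in\ker L. \tag{3.4}$$

*Proof.* (i) Here $U^*=E_1^*$. We may take $h=h_0$, which is super coercive. For $y\in W$, the function $\xi\mapsto h_\xi(y)$ is a finite infimum of continuous affine functions, so it is concave and continuous. Choose $y_j\in W$ with $\|y_j\|\to\infty$. By (3.1),
$$c(\xi)=\lim_{j\to\infty}\frac{h_\xi(y_j)}{h(y_j)}.$$
Thus $c$ is a positive concave function on the whole of $E_1^*$. It is therefore constant, equal to $c(0)=1$.

(ii) Let $L$ be exact. Now $W=E_2$, and the function
$$\xi\mapsto h_\xi(ty)-h(ty)=t\langle\tau(\xi),y\rangle+b(\xi)$$
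is concave and continuous for every $t\in\mathbb R$. Letting $t\to\pm\infty$ shows that $\tau$ is affine, and $\tau(0)=0$. The bilinear form $\langle\tau(\xi),y\rangle$ is separately continuous. By reflexivity, it equals $-\langle\xi,Ry\rangle$ for a bounded operator $R:E_2\to E_1$. Since $h_{L^*\eta}=h-\eta$, we have $LR=I$. Now (3.1) reads
$$\inf_{k\in\ker L}\{f(Ry+k)-h(y)-\langle\xi,k\rangle\}=b(\xi),\quad\forall\xi\in E_1^*.$$
So the conjugate of $k\mapsto f(Ry+k)-h(y)$ on $\ker L$ does not depend on $y$. Neither does the function itself, and (3.4) follows with $F=RE_2$.

Conversely, assume (3.4) and put $R=(L|_F)^{-1}$. Then $h_\xi(y)-f(Ry)+\langle\xi,Ry\rangle$ does not depend on $y$, which gives (d). □

**Corollary 3.5.** *Let $\mu$ be $\sigma$-finite, $1<p<\infty$, $p\ne2$, and $f=\frac1p\|\cdot\|^p$ on $L_p(\mu)$. A surjective $L$ with $\dim E_2\ge2$ is exact if and only if $\ker L=L_p(A)$ for some measurable set $A$.*

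*Proof.* Sufficiency is clear. If (3.4) holds, then $\|u\pm k\|^p=\|u\|^p+\|k\|^p$. By the equality case of Clarkson's inequality [14], $u$ and $k$ have disjoint supports. Decompose a strictly positive function as $u_0+k_0$, and let $A$ be the support of $k_0$. Then $\ker L\subset L_p(A)$ and $F\subset L_p(A^c)$. Both inclusions are equalities because $F+\ker L=L_p(\mu)$. □

We turn to the functions for which every operator is exact. The following lemma contains the main argument.

**Lemma 3.6.** *Let $g$ be Legendre on $\mathbb R^3$, with $0\in U^*$, $g(0)=0$ and $\nabla g(0)=0$. Suppose that for all distinct $x,x'\in U$ there is $c(x,x')>0$ such that (3.2) holds on the plane $(x-x')^\perp$. Then there are a nonnegative quadratic form $A$, a linear form $\beta$ and a number $\varepsilon$ such that, on $U^*$,*
$$g=\tfrac12A+\beta g+\tfrac\varepsilon2g^2\qquad\text{and}\qquad1-\beta-\varepsilon g>0. \tag{3.5}$$

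*Proof.* Recall that in finite dimensions $\nabla g:U^*\to U$ is a homeomorphism.

**Step 1: Normalization.** Put $c(x,x)=1$. Given $x,x',x''$, choose a small $v\ne0$ orthogonal to $x-x'$ and $x-x''$. Three applications of (3.2) give
$$\delta_x(\kappa v)=\kappa\delta_x(v),\qquad\kappa=c(x,x')\,c(x',x'')\,c(x'',x).$$
Strict convexity forces $\kappa=1$. Hence $c(x,x')=\lambda(x')/\lambda(x)$, where $\lambda(x)=c(0,x)$. The functions $\tilde\delta_x(v)=\delta_x(\lambda(x)v)/\lambda(x)$ then satisfy
$$\tilde\delta_x(v)=\tilde\delta_{x'}(v)\quad\text{whenever}\quad\langle v,x-x'\rangle=0. \tag{3.6}$$

The function $\lambda$ is continuous. Indeed, let $x_j\to x$, and choose $v_j\perp x_j-x$ of a fixed small length. Passing to a subsequence, assume $v_j\to v$. If $c(x,x_j)\ge\theta$ for some $\theta\in(1,2]$, then $\delta_{x_j}(\theta v_j)/\theta\le\delta_x(v_j)$. In the limit this contradicts strict convexity. The case $c(x,x_j)\le\theta<1$ is symmetric.

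**Step 2: Second derivatives exist everywhere.** Alexandrov's theorem states that a convex function has a second order expansion at almost every interior point of its domain [15]. So, for a dense set of $x'\in U$, the limit
$$q_{x'}(v)=\lim_{t\downarrow0}2t^{-2}\tilde\delta_{x'}(tv)$$
exists and is a quadratic form.

Let $x\in U$ be arbitrary. By (3.6), the limit $q_x$ exists and is quadratic on each plane $(x-x')^\perp$ with $x'\ne x$ in this dense set. These planes are dense among all planes through the origin. Finite convex functions that converge on a dense subset of an open convex set converge locally uniformly [16, Theorem 10.8]. Thus $q_x$ exists on $\mathbb R^3$, is continuous, and satisfies the parallelogram law. It is therefore a nonnegative quadratic form, and
$$q_x(v)=q_{x'}(v)\quad\text{whenever}\quad\langle v,x-x'\rangle=0. \tag{3.7}$$

**Step 3: One quadratic form.** We claim that some quadratic form $B$ on $\mathbb R^3\times\mathbb R$ satisfies
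$$q_x(v)=B(v,\langle v,x\rangle),\quad\forall x\in U,\ v\in\mathbb R^3. \tag{3.8}$$
Choose noncollinear $x_1,x_2,x_3\in U$. In suitable linear coordinates, the sets $H_i=\{(v,\langle v,x_i\rangle):v\in\mathbb R^3\}$ are three coordinate hyperplanes. Regard $q_{x_i}$ as a form on $H_i$. By (3.7), these forms agree on the pairwise intersections, so their coefficients are compatible. They are therefore restrictions of one form $B$.

Suppose that $x$ lies on none of the three lines through two of the $x_i$. The difference of the two sides of (3.8) is a quadratic form in $v$ that vanishes on the three distinct planes $(x-x_i)^\perp$. Hence it is zero. For the remaining $x$, use (3.7) to replace $x$ by a point of $U\cap(x+v^\perp)$ off these lines. This proves (3.8).

**Step 4: Integration.** By Step 2, the convex functions $t^{-2}\delta_x(t\,\cdot)$ converge to $q_x/(2\lambda(x))$. Their gradients converge locally uniformly [16, Theorem 25.7], so $\nabla g$ is differentiable. By (3.8) and the continuity of $\lambda$, we have $g\in C^2(U^*)$ and
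$$\lambda(x)\,g''(\xi)(v,v)=B(v,\langle v,x\rangle),\qquad x=\nabla g(\xi).$$
Write $B(\xi,t)=A(\xi)+2\beta(\xi)t+\varepsilon t^2$, so that $A=q_0\ge0$. Put $u(\xi)=\frac12B(\xi,g(\xi))$. The chain rule gives
$$u''=\mu\,g'',\qquad\mu=\lambda+\beta+\varepsilon g.$$
We regard $\mu$ as a continuous function of $x\in U$.

Where $\det q_x\ne0$, the map $T=\nabla u\circ(\nabla g)^{-1}$ is $C^1$ and $T'=\mu I$. Locally, each component of $T$ then depends only on its own coordinate, so $\mu$ is locally constant there. By (3.8), $\det q_x$ is a polynomial in $x$. It is not identically zero, since otherwise Sard's theorem would make $U=\nabla g(U^*)$ a null set. A segment starting at a point where $\det q_x\ne0$ contains only finitely many zeros of this polynomial. By continuity, $\mu$ is constant on $U$, and $\mu(0)=1$.

Hence $u-g$ is affine. It vanishes at $0$ together with its gradient, so $u=g$. Also $1-\beta-\varepsilon g=\lambda>0$. This is (3.5). □

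Let $H$ be a real Hilbert space. In the last three formulas below, write $H=\mathbb R\oplus H'$ orthogonally and $x=(s,w)$. Each function is $+\infty$ outside the indicated set.
$$\begin{aligned}
F_1(x)&=\tfrac12\|x\|^2,\\
F_2(x)&=\sqrt{1+\|x\|^2},\\
F_3(x)&=-\sqrt{1-\|x\|^2},&&\|x\|\le1,\\
F_4(x)&=(1+\|w\|^2)/s,&&s>0,\\
F_5(x)&=-\sqrt{s-\|w\|^2},&&s\ge\|w\|^2,\\
F_6(x)&=-\sqrt{s^2-1-\|w\|^2},&&s\ge\sqrt{1+\|w\|^2}.
\end{aligned}$$
Direct computation gives $F_1^*=F_1$, $F_2^*=F_3$ and
$$F_4^*(s,w)=-2\sqrt{-s-\|w\|^2/4},\qquad F_6^*(s,w)=F_6(-s,w).$$
So all six are Legendre, and the list is closed under conjugation up to equivalence. In dimension at least two they are pairwise inequivalent, as the domains of the functions and of their conjugates show.

**Theorem 3.7.** *Let $f$ be a Legendre function on a real reflexive Banach space $E_1$ with $\dim E_1\ge3$. The following are equivalent.*

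(i) *Every bounded surjection $L:E_1\to\mathbb R^2$ is exact for $f$.*

(ii) *Every bounded surjection $L:E_1\to E_2$ with $\dim E_2\ge2$ is exact for $f$.*

(iii) *$E_1$ is isomorphic to a Hilbert space and $f$ is equivalent to one of $F_1,\dots,F_6$.*

*Proof.* Clearly (ii) implies (i).

**(i) ⟹ (iii).** Passing to an equivalent function, assume $0\in U^*$, $g(0)=0$ and $\nabla g(0)=0$. By Theorem 3.1(e), Lemma 3.6 applies to the restriction of $g$ to every three-dimensional subspace of $E_1^*$.

On a line $\mathbb Rv$, equation (3.5) determines $A(v)$, $\beta(v)$ and $\varepsilon$. Indeed, $g(tv)/t$ takes infinitely many values, so the functions $t^2$, $tg(tv)$ and $g(tv)^2$ are linearly independent. The coefficients obtained on different subspaces are therefore compatible. They define a nonnegative quadratic form $A$, a linear form $\beta$ and a number $\varepsilon$ for which (3.5) holds on all of $U^*$.

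Since $\beta<1-\varepsilon g$ and $g$ is bounded near $0$, the form $\beta$ is continuous. Then $A=2(1-\beta)g-\varepsilon g^2$ is bounded near $0$, so $A$ is continuous too. Put $\Delta=(1-\beta)^2-\varepsilon A$. From (3.5) we obtain, on $U^*$,
$$\sqrt\Delta=1-\beta-\varepsilon g>0,\qquad(1-\beta+\sqrt\Delta)\,g=A. \tag{3.9}$$

Next we bound $A$ from below. Since $0\in U$, there is $r>0$ such that $g(\xi)\ge1$ whenever $\|\xi\|=r$. Let $\|v\|=1$, with the sign chosen so that $\beta(v)\le0$. Suppose that $|\varepsilon|r^2A(v)<1$. Then $\Delta(tv)>0$ for $0\le t\le r$, and the expression for $g(tv)$ in (3.9) is smooth on $[0,r]$. By (B), $rv\in U^*$, so
$$1\le g(rv)\le r^2A(v).$$
In every case, $r^2A(v)\ge(1+|\varepsilon|)^{-1}$. Thus $\sqrt A$ is an equivalent Hilbert norm on $E_1^*$.

Choose orthogonal coordinates $\xi=(\sigma,\omega)$ with $A=\sigma^2+\|\omega\|^2$ and $\beta=a\sigma$, where $a\ge0$. If $\varepsilon=0$, then
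$$g=\frac{\sigma^2+\|\omega\|^2}{2(1-a\sigma)}.$$
This has the form $F_1$ for $a=0$ and the form $F_4$ for $a>0$. If $\varepsilon\ne0$, then $g+\varepsilon^{-1}\sqrt\Delta$ is affine. With $k=a^2-\varepsilon$, we have
$$\Delta=\begin{cases}k(\sigma-a/k)^2-\varepsilon/k-\varepsilon\|\omega\|^2,&k\ne0,\\1-2a\sigma-\varepsilon\|\omega\|^2,&k=0.\end{cases}$$
The cases $\varepsilon<0$, $0<\varepsilon<a^2$, $\varepsilon=a^2$ and $\varepsilon>a^2$ give the forms $F_2$, $F_6$, $F_5$ and $F_3$, respectively. By (B), $U^*$ is the whole interior of the corresponding domain. Hence $g$, and therefore $f$, is equivalent to a function on the list.

**(iii) ⟹ (ii).** We may assume that $g$ is on the list. Then $g$ is real analytic on $U^*$, and there is a polynomial $\Psi(\xi,t)$ of degree two with
$$\Psi(\xi,g(\xi))=0,\qquad\lambda(x):=-\partial_t\Psi(\xi,g(\xi))>0,\qquad x=\nabla g(\xi).$$
For $g=\pm\sqrt\Delta$ take $\Psi=\pm(\Delta-t^2)$. For $F_1$ take $\frac12\|\xi\|^2-t$, and for $F_4$ take $1+\|w\|^2-st$.

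Let $\frac12B$ be the quadratic part of $\Psi$. Expanding $\Psi$ at $(\xi,g(\xi))$ gives
$$\lambda(x)\delta_x(v)=\tfrac12B\big(v,\langle v,x\rangle+\delta_x(v)\big)$$
whenever $\xi+v\in U^*$. For fixed $v\ne0$, the function $\rho_x(t)=\delta_x(\lambda(x)tv)/\lambda(x)$ therefore solves
$$\rho=\tfrac12B\big(tv,\,t\langle v,x\rangle+\rho\big),\qquad\rho(0)=0.$$
This equation involves $x$ only through $\langle v,x\rangle$. If $\langle v,x-x'\rangle=0$, the implicit function theorem gives $\rho_x=\rho_{x'}$ near $0$. By analyticity, they agree on the intersection of their open domains. By (B), these domains coincide, so $\rho_x=\rho_{x'}$ everywhere. Thus (3.2) holds with $c=\lambda(x')/\lambda(x)$ for every $L$. □

**Remark 3.8.** Among the six functions, only $F_1$ is both finite and super coercive. Under the hypotheses on $f_1$ in [5], and for $\dim E_1\ge3$, an exact step for every surjective $L$ thus exists only in the quadratic setting of (1.3).

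## 4. The Applications

A mapping $S:W\to W$ with a fixed point is *Bregman quasi-nonexpansive* for $h$ if $D_h(q,Sy)\le D_h(q,y)$ for all $q\in Fix(S)$ and $y\in W$. An exact operator turns the split constraint $Lx\in Fix(S)$ into a constraint of the same kind in $E_1$.

**Proposition 4.1.** *Let $L$ be exact, with $h$ and $\gamma$ as in (3.3). For $S:W\to W$, define*
$$\hat Sx=\nabla f^*\big(\nabla f(x)+\gamma(x)L^*(\nabla h(SLx)-\nabla h(Lx))\big).$$
*Then $L\hat S=SL$ and $Fix(\hat S)=U\cap L^{-1}Fix(S)$. Moreover, $\hat S$ is Bregman quasi-nonexpansive for $f$ if and only if $S$ is so for $h$.*

*Proof.* If $x\in M_\xi$, then $\hat Sx$ is the point of $M_\xi$ over $SLx$. This gives the first two claims. For $p\in U$ and $x\in M_\xi$, Lemma 2.1 yields
$$D_f(p,x)=f(p)-\langle\xi,p\rangle-h_\xi(Lp)+D_{h_\xi}(Lp,Lx).$$
Subtracting the same identity for $\hat Sx$, we get
$$D_f(p,x)-D_f(p,\hat Sx)=\gamma(x)\big[D_h(Lp,Lx)-D_h(Lp,SLx)\big],$$
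which proves the last claim. □

We now find the exact operators for the standard finite-dimensional functions. If $g$ is $C^2$, the second order terms of (3.2) give
$$g''(\nabla f(x'))=c^{-1}g''(\nabla f(x))\quad\text{on }V\times V,\quad\text{whenever }Lx=Lx'. \tag{4.1}$$

**Theorem 4.2.** *Let $f(x)=\sum_{i=1}^n\phi(x_i)$, where $\phi$ is Legendre on $\mathbb R$ and is $C^2$ with $\phi''>0$ on the interior of its domain. Let $L$ be a surjective matrix of rank at least two, with row space $V$. Then $L$ is exact if and only if one of the following holds.*

(i) *$V$ is a coordinate subspace.*

(ii) *$\phi$ is equivalent to $s^2$.*

(iii) *$\phi$ is equivalent to $s\log s$, and $V$ is spanned by indicator vectors of pairwise disjoint sets.*

(iv) *$\phi$ is equivalent to $e^s$, and $V$ consists of all vectors with sum zero supported on some fixed set.*

*Proof.* Zero columns only add a constant to $h_\xi$, so we delete them. Let $a_1,\dots,a_n\ne0$ be the remaining columns. If $\ker L=0$, then (i) holds and $L$ is exact. Assume from now on that $\ker L\ne0$.

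*Necessity.* Put $w=1/\phi''$ and $N(x)=\sum_iw(x_i)a_ia_i^T$. Fix $0\ne m\in\ker L$. By (4.1), $N(x+tm)=\kappa(x,t)N(x)$ with $\kappa>0$. Changing the single coordinate $x_i$ changes both matrices by multiples of $a_ia_i^T$. Since $N(x)$ has rank at least two, $\kappa$ cannot change. Hence $\kappa=\kappa(t)$, and for every $i$ the quantity
$$w(s+tm_i)-\kappa(t)w(s)$$
does not depend on $s$.

Choose $i$ with $m_i\ne0$ and integrate in $t$ against a smooth bump function. This shows that $w$ is smooth, and then so is $\kappa$. With $\Lambda=\kappa'(0)$, differentiation gives
$$m_iw''=\Lambda w'\quad\text{for all }i,\qquad\sum_i\big(m_iw'(x_i)-\Lambda w(x_i)\big)a_ia_i^T=0. \tag{4.2}$$

If $w$ is constant, we have (ii).

If $w$ is affine and nonconstant, then $\phi$ is equivalent to $s\log s$ and $\Lambda=0$. So $\sum_im_ia_ia_i^T=0$ for every $m\in\ker L$. This says that $V$ is closed under coordinatewise products. A subalgebra of $\mathbb R^n$ is spanned by indicators of disjoint sets, so (iii) holds.

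Otherwise, (4.2) gives $w=\alpha+\alpha'e^{\theta s}$ with $\alpha'\theta\ne0$, and $m_i=\Lambda/\theta\ne0$ for all $i$. The second identity in (4.2) then forces $\alpha=0$. Every vector of $\ker L$ is constant, so (iv) holds.

*Sufficiency.* Case (ii) follows from (1.3), after giving the range of $L$ the quotient norm. In case (iii), take $\phi(s)=s\log s-s$ and $(Lx)_j=\sum_{i\in I_j}x_i$. The functions
$$h_\xi^*(\eta)=\sum_je^{\eta_j}\sum_{i\in I_j}e^{\xi_i}$$
are translates of one another, which gives (d). In case (iv), take $\phi(s)=e^s$ and put $\sigma=\sum_i\xi_i>0$. Minimizing along constant vectors gives
$$h_\xi(Lx)=\sigma\log\sum_ie^{x_i}-\langle\xi,x\rangle+\sigma-\sigma\log\sigma,$$
and (d) follows again. □

**Theorem 4.3.** *Let $E_1$ be the space of real symmetric or of complex Hermitian $n\times n$ matrices. Let $L$ be surjective, of rank at least two.*

(i) *For $f(X)=-\log\det X$, the operator $L$ is exact if and only if it has the same kernel as $X\mapsto PXP$ for some orthogonal projection $P$.*

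(ii) *For $f(X)=\operatorname{tr}(X\log X-X)$, the operator $L$ is exact if and only if it is injective. In particular, no partial trace between factors of dimension at least two is exact.*

*Proof.* (i) Let $\mu_1,\dots,\mu_r$ be the nonzero eigenvalues of $Xv$. They are real, and $r=\operatorname{rank}v$. We have
$$\delta_X(v)=-\sum_j\big(\log(1-\mu_j)+\mu_j\big)$$
if all $\mu_j<1$, and $\delta_X(v)=+\infty$ otherwise. For $v=PvP$, the $\mu_j$ depend on $X$ only through $PXP$. This gives (3.2) with $c=1$.

Conversely, let $L$ be exact, $LX=LX'$ and $0\ne v\in V$. Apply (3.2) to $tv$, use $\operatorname{tr}Xv=\operatorname{tr}X'v$, and differentiate. We obtain the identity of rational functions
$$\sum_j\frac{c\mu_j'}{1-ct\mu_j'}=c\sum_j\frac{\mu_j}{1-t\mu_j}.$$
Multiplying by $t$ and letting $t\to\infty$ gives $r=cr$, so $c=1$.

By (4.1), $\operatorname{tr}\big((Xv)^2\big)$ is then constant along $\ker L$. Hence $\operatorname{tr}(vXvm)=0$ for all $m\in\ker L$ and all $X\succ0$. By linearity, $vXv\in V$ for every $X\in E_1$. So, together with $v$, the space $V$ contains every element of $E_1$ whose range lies in that of $v$. Apply this to the sum of the squares of a basis of $V$, and let $P$ be the orthogonal projection onto the range of that sum. We get $V=PE_1P$.

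(ii) Injective operators are exact. Conversely, let $L$ be exact. The function $f$ is super coercive and $W$ is a nonzero cone, so $c=1$ in (4.1) by Theorem 3.4(i).

Let $m\in\ker L$ and $v\in V$, and work in an eigenbasis of $m$, with eigenvalues $m_i$. Since $g(\xi)=\operatorname{tr}e^\xi$, the Daleckii–Krein formula [17] gives
$$g''(\log(I+tm))(v,v)=\sum_{i,j}|v_{ij}|^2\,\ell(1+tm_i,1+tm_j), \tag{4.3}$$
where $\ell$ is the logarithmic mean. By (4.1), this does not depend on $t$. Its coefficient of $t^2$ is $-\frac1{12}\sum_{i,j}|v_{ij}|^2(m_i-m_j)^2$. Hence every element of $\ker L$ commutes with every element of $V$.

Since $\dim V\ge2$, some $v\in V$ has a spectral projection $P\ne0,I$. Every element of $\ker L$ is block diagonal for $P$, so $V$ contains all the block off-diagonal elements of $E_1$. A block diagonal matrix commuting with all of these is scalar. Finally, $m=I$ is impossible, because (4.3) would equal $(1+t)\operatorname{tr}v^2$. Thus $\ker L=0$. □

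## 5. The Example

**Example 5.1.** Let $E_1,E_2$ be Hilbert spaces with $LL^*=I$; any surjection has this form once $E_2$ carries the quotient norm. Take $f=\sqrt{1+\|\cdot\|^2}$, and let $h$ be given by the same formula on $E_2$. If $\xi^\perp$ is the component of $\xi$ in $\ker L$, then (3.1) holds with $c(\xi)=\sqrt{1-\|\xi^\perp\|^2}$. Hence $\gamma(x)=h(Lx)/f(x)$, and (3.3) becomes
$$P^f_{L^{-1}Q}x=L^*z+\sqrt{\frac{1+\|z\|^2}{1+\|Lx\|^2}}\,(x-L^*Lx),\qquad z=P_Q^hLx. \tag{5.1}$$
This is a non-quadratic counterpart of (1.3), valid for every nonempty closed convex $Q$.

For a comparison, let $L(x_1,x_2,x_3)=(x_1,x_2)$, $Q=\{y:y_1\le0\}$ and $x=(1,1,t)$. The projections in Table 1 follow directly from (2.1).

TABLE 1. The projection of $(1,1,t)$ onto $L^{-1}Q$ and its image under $L$.

| $f$ | $P^f_{L^{-1}Q}x$ | Image under $L$ |
|---|---|---|
| $\frac12\lVert x\rVert^2$ | $(0,1,t)$ | $(0,1)$ |
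| $\sqrt{1+\lVert x\rVert^2}$ | $(0,1,t)/\sqrt2$ | $(0,1/\sqrt2)$ |
| $\frac14\lVert x\rVert^4$ | $\theta\,(0,1,t)$, where $\theta^3=\frac{2+t^2}{1+t^2}$ | $(0,\theta)$ |

In the first two rows the image does not depend on $t$, as Theorem 3.7 requires, and the second row agrees with (5.1). In the third row it depends on $t$, although $Lx=(1,1)$ throughout. By Theorem 3.1, no residual $d$ computed in $E_2$ makes the step (1.2) exact for the quartic function.
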